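# HOW MANY DIMENSIONS IS A WALK WORTH? TRADING WINDOW FOR WIDTH IN POPULATION SKIP-GRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A narrow node embedding can be improved by training it on random walks or by making it wider. We compare the two remedies for global minimizers of the bounded population skip-gram objective on a degree-corrected graphon. For probability loss at weak contrast, with a spectral gap at the walk embedding's width, we find the exact worst-case exchange rate. If baseline edge probabilities are at most $p<3/4$, one-step training at width $d+\lceil(d-1)\theta(p)\rceil$ matches every walk at width $d$ to leading order, and no smaller width does. The function $\theta$ is explicit and is about $p^2/16$ for small $p$. For $p\ge3/4$ there is no bound in terms of $d$. Ranking behaves differently. For every $p$, a width-two walk embedding can beat every fixed one-step width in leading-order AUC regret. At strong contrast, window two can have AUC near one while one-step training stays near chance at all widths up to a superpolynomially larger one.

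## 1 INTRODUCTION

LINE fits node vectors to edges, and DeepWalk fits them to pairs that co-occur on random walks (Tang et al., 2015; Perozzi et al., 2014). With unlimited width and data, edges are enough. Anonymous (2027) showed that walks can nevertheless predict links better at a fixed width. In a graphon with weak contrast, a walk shrinks the represented structure, and this can cancel part of the error caused by omitted structure. That work computes the effect for a given graphon but does not ask how large it can be.

Because the walk compensates for missing dimensions, dimensions are a natural unit for its value. We ask how wide a one-step embedding must be to do as well as a walk embedding of width $d$. If one extra coordinate always suffices, the effect is a minor correction. If no width suffices, the window is a resource in its own right. Both cases occur, depending on the metric and on the largest baseline edge probability.

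### 1.1 OUR CONTRIBUTIONS

All results concern global population minimizers of skip-gram with negative sampling (SGNS) with bounded scores.

For probability loss we work at weak contrast and assume a spectral gap at width $d$. Theorem 1 gives the exact one-step width needed in the worst case, which becomes infinite at baseline probability $3/4$. Theorem 2 gives sharp limits at equal width. A walk removes at most a fraction $(p/(4-3p))^2$ of the leading excess loss, and no uniform window removes any of it when $p\le5/9$.

Theorem 3 shows that these limits fail for AUC and for calibrated loss, even at weak contrast with a positive semidefinite residual. Theorem 4 gives a superpolynomial separation in width at strong contrast, with an AUC gap close to $1/2$. Proposition 1 shows that a separation of this kind is at most exponential.

### 1.2 Related work

The closest work is Anonymous (2027). We use its model, its local ranking formula, and the inequality behind its optimality certificate. Its comparisons hold the width fixed. Other analyses identify the matrix that SGNS targets (Levy and Goldberg, 2014; Qiu et al., 2018), establish graphon limits (Davison and Austern, 2023), or show that longer windows help estimation on sparse graphs (Zhang and Tang, 2024). We know of no earlier bound on the one-step width needed to match a walk.

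Our probability bounds concern a truncated singular value decomposition evaluated in a weighted norm. Wielandt's inequality (Horn and Johnson, 2013) gives the weaker constant $(p/(2-p))^2$ in Theorem 2(a). Leeb (2021) designs spectral denoisers for weighted losses. Musco et al. (2021) and Woodruff and Yasuda (2024) obtain weighted guarantees from extra rank, using algorithms that see the weights. In our setting the truncation ignores them.

Theorem 4 borrows the polynomial interpolation idea that Alman and Williams (2017) used to approximate Hadamard matrices; see also Bindua et al. (2026). Karkada et al. (2026) derive Fourier embeddings from translation symmetry in a spectral model. We need the corresponding exact statement for the logistic objective, at nearly equal eigenvalues.

## 2 MODEL AND EVALUATION

**Definition 1 (Model).** Let $(\mathcal X,\zeta)$ be a probability space. Let $w$ be bounded above and away from zero, with $\int w\,d\zeta=1$, and put $d\mu=w\,d\zeta$. Edge probabilities are
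$$B_\eta=B_0(1+\eta k),\qquad B_0(x,y)=vw(x)w(y),\qquad v>0,\quad \sup B_0<1.$$
The residual $k$ is bounded and symmetric, and $\int k(x,y)\,d\mu(y)=0$. Its operator $K$ on $L^2(\mu)$ has singular values $\lambda_1\ge\lambda_2\ge\cdots$. *Weak contrast* means $\eta\downarrow0$ with everything else fixed. A *block model* has finite $\mathcal X$.

We identify kernels with operators and write $\|\cdot\|$ for the $L^2$ norm under $\mu$ or $\mu^2$.

**Definition 2 (Training).** A lag law $\omega$ is a finitely supported distribution on $\{1,2,\dots\}$ with $\omega_1>0$. Put $t=1-\omega_1$, so that the uniform window $T$ has $t=1-1/T$. Fix $b>1$ and a cap $L>\log b$. The SGNS loss is
$$\mathcal L(F)=\iint\{R\log(1+e^{-F})+b\log(1+e^{F})\}\,d\mu^2,\qquad R=1+\sum_\ell\omega_\ell\eta^\ell K^\ell .$$
Let $F_{d,\omega}$ be any global minimizer among kernels, symmetric or not, with rank at most $d$ and $|F|\le L$. Its prediction is
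$$q_{d,\omega}=\min\{B_0\,b\,e^{F_{d,\omega}},\ \bar q\},$$
where the fixed number $\bar q\in(\sup B_0,1)$ keeps the output below one. One-step training is written $q_{d,1}$.

Every statement below holds for all choices of minimizers.

**Definition 3 (Evaluation).** A pair is drawn from $\zeta^2$ and labeled positive with probability $B_\eta$. AUC is the probability that a positive pair outranks an independent negative pair, with half credit for ties. The excess probability loss, its calibrated version, and the AUC regret are
$$\mathcal R(q)=\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(B_\eta)\,\|\,\mathrm{Bern}(q)\big),\qquad \mathcal C(q)=\inf_g\mathcal R(g(q)),\qquad \mathcal A(q)=\mathrm{AUC}(B_\eta)-\mathrm{AUC}(q).$$
The infimum is over strictly increasing maps $g:(0,1)\to(0,1)$.

## 3 PROBABILITY LOSS

We first reduce the comparison to a weighted approximation problem. We then solve its worst case, at different widths and at equal widths.

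### 3.1 The leading prediction at every width

A *truncation of order $m$* is the sum of the first $m$ terms of a singular value decomposition of $k$. The truncations are exactly the best approximations of rank at most $m$. When $\lambda_m>\lambda_{m+1}$, the truncation is unique and symmetric. Define
$$E(z)=\iint\frac{z^2}{1-B_0}\,d\mu^2 .$$

**Lemma 1 (Leading prediction).** *Fix a model, a width $d\ge1$, and a lag law. Every sequence $\eta\downarrow0$ has a subsequence along which, for some truncation $f$ of order $d-1$,*
$$\frac{q_{d,\omega}-B_0}{\eta}\to\omega_1B_0f\ \text{ in }L^2,\qquad \frac{\mathcal R(q_{d,\omega})}{\eta^2}\to\frac v2\,E(k-\omega_1f).$$

Anonymous (2027, Theorem 2) proves a finer expansion when $\lambda_d<\lambda_{d-1}/2$ and $L=\log(3b/2)$. We need Lemma 1 because the competing one-step width can fall anywhere in the spectrum. Appendix A contains the proof.

### 3.2 The exchange rate

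**Assumption 1 (Baseline and cutoff).** The baseline satisfies $B_0\le p<1$, and the walk's width $d\ge2$ satisfies $\lambda_{d-1}>\lambda_d$.

For $p\in(0,1)$, put
$$\beta=\frac p{1-p},\qquad \psi(x)=x^2-\frac{\beta x}{x+2},\qquad \rho=-\min_{x\ge0}\psi(x)>0.$$
The minimum is attained at the positive root $x_*$ of $x(x+2)^2=\beta$. Define
$$N(d,p)=\begin{cases}d+\lceil(d-1)\theta(p)\rceil,&p<3/4,\\ \infty,&p\ge3/4,\end{cases}\qquad\quad \theta(p)=\frac{\rho}{1-\beta/3}.$$

**Theorem 1 (Exact exchange rate).** *Fix $d\ge2$ and $p\in(0,1)$.*

*(a) Under Assumption 1, every lag law and every integer $D\ge N(d,p)$ satisfy*
$$\mathcal R(q_{D,1})\le\mathcal R(q_{d,\omega})+o(\eta^2).$$

*(b) For every integer $D^*<N(d,p)$, there are a block model with $B_0\le p$ and $\lambda_d<\lambda_{d-1}/2$, and a lag law $(1-t,t)$, such that*
$$\liminf_{\eta\downarrow0}\ \eta^{-2}\{\mathcal R(q_{D,1})-\mathcal R(q_{d,\omega})\}>0\qquad\text{for all }1\le D\le D^*.$$

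As $p\to0$ we have $\theta(p)\sim p^2/16$. One extra coordinate therefore matches every walk up to widths of about $16/p^2$.

The proof rests on a bound for the change in weighted error caused by an orthogonal component.

**Lemma 2 (Cost of an orthogonal component).** *Suppose $B_0\le p$. Let $P,P'$ be orthogonal projections of rank $m$. If $z=PzP'$, $Pr=rP'=0$, and $\|r\|_{\rm op}\le\tau$ with $\tau>0$, then*
$$E(r+z)-E(r)\ge m\tau^2\,\psi\!\left(\frac{\|z\|}{\tau\sqrt m}\right).$$

Take the largest omitted singular value as the unit. Shrinking a retained mode then saves at most $\rho$. For $p<3/4$, retaining a new mode saves at least $\psi(1)=1-\beta/3$, and $\theta$ is the ratio of these savings. At $p=3/4$ the guaranteed saving from a new mode vanishes. Beyond that point, arbitrarily many consecutive new dimensions can each increase the loss.

### 3.3 Equal widths

Put $m=d-1$ and $\gamma=\lambda_d\big/\big(m^{-1}\sum_{j\le m}\lambda_j^2\big)^{1/2}$. Assumption 1 gives $\gamma<1$.

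**Theorem 2 (Largest gain and longest useful walk).** *Under Assumption 1, the following hold.*

*(a) Every lag law satisfies*
$$\mathcal R(q_{d,\omega})\ge\Big\{1-\Big(\frac p{4-3p}\Big)^2\Big\}\mathcal R(q_{d,1})-o(\eta^2).$$

*(b) If $t\ge\gamma\{(1-p)^{-1/2}-1\}$, then $\mathcal R(q_{d,\omega})\ge\mathcal R(q_{d,1})-o(\eta^2)$.*

*For every $d$ and $p$, the constant in (a) is best possible. For every $\gamma\in(0,1)$ and every $t\in(0,1)$ below the threshold, some block model violates the conclusion of (b).*

A uniform window $T\ge2$ has $t\ge1/2$. It therefore cannot lower the leading loss when $p\le5/9$, or when $p\le3/4$ and $\lambda_d<\lambda_{d-1}/2$. In these ranges, an observed gain from a uniform window needs an explanation other than weak-contrast shrinkage. Appendix B proves Lemma 2 and both theorems.

Table 1: The sharp constants.

| $p$ | Largest fraction of loss removed | Threshold for $t/\gamma$ | $N(128,p)$ |
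|---|---|---|---|
| 0.10 | 0.07% | 0.054 | 129 |
| 0.25 | 0.59% | 0.155 | 129 |
| 0.50 | 4.0% | 0.414 | 138 |
| 0.70 | 13.6% | 0.826 | 259 |
| 0.75 | 18.4% | 1 | $\infty$ |

## 4 RANKING AND CALIBRATION

### 4.1 No finite width suffices at weak contrast

A small error that depends only on the baseline $B_0$ can be absorbed by an increasing map. It then costs nothing in AUC or calibrated loss to leading order. A walk can put its whole error in this form.

**Theorem 3 (Infinite exchange rate).** *Fix $p\in(0,1)$, a lag law with $t>0$, and an integer $D^*\ge2$. There is a model with $B_0\le p$, a bounded density for $B_0$, a positive semidefinite $K$, and $\lambda_2<\lambda_1/2$, with the following properties as $\eta\downarrow0$.*

*(a) Both $\mathcal A(q_{2,\omega})$ and $\mathcal C(q_{2,\omega})$ are $o(\eta^2)$.*

*(b) For every fixed $D\ge1$, both $\eta^{-2}\mathcal A(q_{D,1})$ and $\eta^{-2}\mathcal C(q_{D,1})$ have positive lower limits.*

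*(c) For $2\le D\le D^*$, we have $\mathcal A(q_{D,1})\ge\mathcal A(q_{2,1})-o(\eta^2)$.*

Any prescribed window can thus remove all the leading AUC regret at width two, while widening to $D^*$ removes none of it. Appendix C gives the model explicitly.

### 4.2 From chance to nearly perfect ranking

The differences in Theorem 3 vanish with the contrast. At strong contrast they can be close to $1/2$.

**Theorem 4 (Superpolynomial separation).** *Fix $\epsilon\in(0,1)$ and a lag law with $\omega_2>0$, such as window two. There is $C=C(\epsilon)$ such that, for all sufficiently large $n$, some block model with $w=1$, $v=1/2$, $\eta=1$ and at most $C2^n$ blocks satisfies*
$$\mathrm{AUC}(q_{d,\omega})\ge1-\epsilon\quad\text{for some }d\le e^{C\sqrt n\log n},$$
$$\big|\mathrm{AUC}(q_{D,1})-\tfrac12\big|\le\epsilon\quad\text{for every }1\le D\le2^{n/100}.$$

The edges follow a sign pattern with a very small operator norm, so SGNS does not retain it. A low-rank kernel nevertheless has the same sign on most pairs. We arrange for this kernel to appear in $K^2$, but not in $K$, on most pairs. One-step training then needs width $\exp\{\Omega((\log d/\log\log d)^2)\}$ to move away from chance.

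**Proposition 1 (Exponential ceiling).** *Let $w=1$ and $v=1/2$, at any contrast. If some score of rank $d\ge1$ has AUC at least $1-\epsilon$, with $\epsilon\in(0,1)$, then $\mathrm{AUC}(q_{D,1})\ge1-C\sqrt\epsilon$ for all $D\ge(C/\epsilon)^d$. Here $C$ depends only on $b$ and $L$.*

Appendix D proves both statements.

## 5 SCOPE

**Limitations and conclusion.** We analyze population optima and make no claim about sampled graphs or particular trainers. Theorems 1–3 compare leading coefficients at weak contrast. Theorem 4 uses very large widths and very small score differences, and we do not close the gap between it and Proposition 1.

Within this setting, the value of a walk depends strongly on the metric. For uncalibrated loss at weak contrast and small edge probabilities, a slight increase in width replaces any walk. For ranking, even a very large increase may fail to do so.

## A THE LEADING PREDICTION

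Throughout the appendices, $\sigma$ is the sigmoid, $c_0=-\log b$, $c_b=b/(1+b)$, and $\kappa=b\sigma'(L)$. The loss integrand has derivative $(R+b)\sigma(F)-R$. Its second derivative $(R+b)\sigma'(F)$ is at least $\kappa$ for $|F|\le L$ and equals $c_b$ at $(R,F)=(1,c_0)$.

A rank bound is the vanishing of finite minors, so it survives weak $L^2$ limits. The loss is convex and continuous, hence weakly lower semicontinuous. Minimizers therefore exist.

*Proof of Lemma 1.* The entrywise minimizer is $F^*=\log(R/b)=c_0+\eta\omega_1k+O(\eta^2)$, uniformly. Put
$$X_\eta=(F_{d,\omega}-c_0)/\eta,\qquad Y_\eta=(F_{d,\omega}-F^*)/\eta,\qquad S=\{|Y_\eta|\le\eta^{-1/2}\}.$$
Let $f_0$ be a truncation of order $d-1$, and put $\delta=\omega_1\|k-f_0\|$. Singular functions of a bounded kernel with nonzero singular value are bounded. Hence $c_0+\eta\omega_1f_0$ is feasible for small $\eta$. Comparing losses and expanding around $F^*$ gives
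$$(c_b-o(1))\|Y_\eta1_S\|^2+\kappa\|Y_\eta1_{S^c}\|^2\le c_b\delta^2+o(1).\tag{1}$$
Thus $X_\eta$ is bounded in $L^2$ and $\mu^2(S^c)\to0$. Along a subsequence, $X_\eta\rightharpoonup X$ and $Y_\eta1_S\rightharpoonup X-\omega_1k$.

Let $Q$ project onto the centered functions. The entry $\langle\mathbf 1,F_{d,\omega}\mathbf 1\rangle$ tends to $c_0\ne0$. Its Schur complement has rank at most $d-1$ and equals $\eta QX_\eta Q+O(\eta^2)$ in $L^2$. So $QXQ$ has rank at most $d-1$, and
$$\|X-\omega_1k\|^2=\|X-QXQ\|^2+\|QXQ-\omega_1k\|^2\ge\delta^2.$$
By (1) and weak lower semicontinuity, equality holds, $\|Y_\eta1_S\|\to\delta$, and $\|Y_\eta1_{S^c}\|\to0$. Hence $X=\omega_1f$ for a truncation $f$, and the convergence is strong.

The decoder is Lipschitz in $F$ on $[-L,L]$ and has derivative $B_0$ at $c_0$. Since $X_\eta^2$ is uniformly integrable, the first limit follows. Both $q$ and $B_\eta$ stay in a compact subinterval of $(0,1)$. The ratio $\mathrm{KL}/(q-B_\eta)^2$ is therefore bounded, and it tends in measure to $1/\{2B_0(1-B_0)\}$. The identity $B_0\,d\zeta^2=v\,d\mu^2$ gives the second limit. ∎

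To construct examples we specify $\mu$ and a function $a$ with values in a compact subinterval of $(0,1)$. Setting
$$\sqrt v=\Big(\int a^{-1}d\mu\Big)^{-1},\qquad w=a/\sqrt v,\qquad d\zeta=d\mu/w\tag{2}$$
gives a valid baseline $B_0=a\otimes a$.

## B SHARP BOUNDS FOR PROBABILITY LOSS

Put $a=\sqrt v\,w$ and $e=\sqrt p$, so that $a\le e$. Let $A$ be multiplication by $a$. Expanding the weight as a geometric series gives
$$E(z)=\|z\|^2+\sum_{n\ge1}\langle z,A^nzA^n\rangle .$$

### B.1 Proof of Lemma 2

**Comparison with one multiplier.** Let $H=\beta^{-1}\sum_{n\ge1}e^nA^n$. This is multiplication by $h=ea/\{\beta(1-ea)\}\in[0,1]$. We have
$$\frac{B_0}{1-B_0}\ge\beta\,h\otimes h\ \text{ pointwise},\qquad \sum_{n\ge1}A^{2n}\preceq\beta H.\tag{3}$$
The second inequality follows from $a\le e$. For two values $a,a'$, the first follows from
$$(1-ea)(1-ea')-(1-e^2)(1-aa')=(e-a)(e-a')\ge0.$$

**The cross term.** On the range of $P$, define $T=PHP$ and $Vu=\big((I-P)A^nu\big)_{n\ge1}$. Since $\sum_{n\ge1}e^{2n}=\beta$, Cauchy–Schwarz gives $\beta\|Tu\|^2\le\sum_n\|PA^nu\|^2$. Together with (3), this yields
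$$\|Vu\|^2=\sum_n\|A^nu\|^2-\sum_n\|PA^nu\|^2\le\beta\langle u,(T-T^2)u\rangle .$$
Thus $V=\sqrt\beta\,U(T-T^2)^{1/2}$ for a contraction $U$. Define $T'$ and $V'$ from $P'$ in the same way. Since $r=(I-P)r(I-P')$,
$$\sum_nPA^nrA^nP'=V^*(r\oplus r\oplus\cdots)V'=\beta\,(T-T^2)^{1/2}\,C\,(T'-T'^2)^{1/2},$$
where $C$ is an $m\times m$ matrix with $\|C\|_{\rm op}\le\tau$.

**An entrywise bound.** Use eigenbases of $T$ and $T'$, with eigenvalues $s_i,s_j'\in[0,1]$. Put $s_{ij}=(s_is'_j)^{1/2}$, so that $\{(1-s_i)(1-s_j')\}^{1/2}\le1-s_{ij}$. Apply (3) to the quadratic term and use $\langle z,r\rangle=0$. This gives
$$E(r+z)-E(r)\ge\|z\|^2-\beta\sum_{i,j}\big\{2|z_{ij}C_{ij}|\,s_{ij}(1-s_{ij})-z_{ij}^2s_{ij}^2\big\}.$$
Maximizing over $s_{ij}$ bounds each summand by $\varphi(z_{ij}^2,C_{ij}^2)$, where
$$\varphi(X,Y)=\frac{Y\sqrt X}{\sqrt X+2\sqrt Y},\qquad\varphi(0,0)=0.$$
This is the perspective of the concave function $\sqrt x/(\sqrt x+2)$. It is concave and homogeneous of degree one, hence superadditive. It also increases in $Y$, and $\sum C_{ij}^2\le m\tau^2$. The sum is therefore at most
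$$\varphi(\|z\|^2,m\tau^2)=m\tau^2\frac x{x+2},\qquad x=\frac{\|z\|}{\tau\sqrt m}.$$
Since $\|z\|^2=m\tau^2x^2$, the lemma follows. ∎

### B.2 Upper bounds

*Proof of Theorem 1(a).* Here $p<3/4$, so $\psi(1)>0$. By Lemma 1, it suffices to fix any singular value decomposition $k=\sum_i\lambda_iu_i\otimes u_i'$ and consider the one-step error $r=\sum_{i\ge D}\lambda_iu_i\otimes u_i'$. Put $\tau=\lambda_D$. If $\tau=0$, there is nothing to prove.

The truncation of order $m=d-1$ is unique, so the walk's error is
$$r+\sum_{i<D}\alpha_iu_i\otimes u_i',\qquad \alpha_i=t\lambda_i\ \ (i\le m),\qquad\alpha_i=\lambda_i\ge\tau\ \ (m<i<D).$$
Add these terms to $r$ in increasing order of $\alpha_i$, applying the rank-one case of Lemma 2 each time.

If $\alpha_i<\tau$, the current sum has operator norm $\tau$, so $E$ increases by at least $-\rho\tau^2$. There are at most $m$ such terms. If $\alpha_i\ge\tau$, the current sum has operator norm at most $\alpha_i$, so $E$ increases by at least $\alpha_i^2\psi(1)\ge\tau^2\psi(1)$. There are at least $D-d$ such terms. The total increase is at least
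$$\tau^2\{(D-d)\psi(1)-m\rho\}\ge0.\qquad∎$$

*Proof of the inequalities in Theorem 2.* Let $f$ be the truncation of order $m$, let $P$ project onto its range, and put $r=k-f$. The two errors are $r$ and $r+tf$, and we may assume $r\neq0$. Lemma 2 gives
$$E(r+tf)-E(r)\ge m\lambda_d^2\,\psi(t/\gamma).$$
For $x>0$, we have $\psi(x)\ge0$ exactly when $(x+1)^2\ge1+\beta=(1-p)^{-1}$. This proves (b).

For (a), put $c=\sum_n\langle f,A^nrA^n\rangle$. Since $0\preceq A^n\preceq e^nI$, we have $\|PA^n(I-P)\|_{\rm op}\le e^n/2$. Hence $|c|\le(\beta/4)\|f\|\|r\|$. Cauchy–Schwarz with weight $B_0/(1-B_0)$ also gives
$$|c|\le\{E(f)-\|f\|^2\}^{1/2}\{E(r)-\|r\|^2\}^{1/2}.$$
Add $4/\beta$ times the first bound to the second. Cauchy–Schwarz in $\mathbb R^2$ gives $(1+4/\beta)|c|\le\{E(f)E(r)\}^{1/2}$. Therefore
$$E(r+tf)\ge E(r)-\frac{c^2}{E(f)}\ge\Big\{1-\Big(\frac\beta{\beta+4}\Big)^2\Big\}E(r),$$
and $\beta/(\beta+4)=p/(4-3p)$. ∎

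### B.3 Extremal block models

Let $\mu$ be uniform on $2(M+1)$ points. In (2), take $a=\sqrt p$ on one half and a small value $a=\delta$ on the other. Choose centered orthonormal functions $h_1,\dots,h_M$ supported on the first half and $l_1,\dots,l_M$ on the second. For $s_i\in(0,1)$, put
$$u_i^+=\sqrt{s_i}\,h_i+\sqrt{1-s_i}\,l_i,\qquad u_i^-=\sqrt{1-s_i}\,h_i-\sqrt{s_i}\,l_i,$$
$$k_x=\sum_{i\le M}\big(x_i\,u_i^+\otimes u_i^+-u_i^-\otimes u_i^-\big).$$
As $\delta\to0$, the weight in $E$ tends to $1+\beta$ on pairs within the first half and to $1$ elsewhere. Hence, locally uniformly in $x$,
$$E(k_x)\to\sum_{i\le M}\big\{x_i^2+1+\beta(x_is_i-1+s_i)^2\big\}.\tag{4}$$
When $s_i=1/(x+2)$, raising $x_i$ from $0$ to $x$ changes (4) by exactly $\psi(x)$.

*Proof of Theorem 1(b).* Since $N(d,p)>d$, we may assume $D^*=d+j$ with $j\ge0$. The condition $D^*<N(d,p)$ gives $i\psi(1)<m\rho$ for $0\le i\le j$. This includes the case $p\ge3/4$, where $\psi(1)\le0$.

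Take $M=m+j$ and $k=k_\alpha$, with
$$(\alpha_i,s_i)=\Big(\frac{x_*}t,\frac1{x_*+2}\Big)\ \ (i\le m),\qquad(\alpha_i,s_i)=\Big(1+\frac\delta i,\frac13\Big)\ \ (i>m).$$
Let $E_0$ be the value of (4) at $x=0$, which does not depend on $t$. Choose $t\in(0,1)$ with $(x_*/t)^2>\max\{9,E_0+j|\psi(1)|\}$. For small $\delta$, we have $\lambda_d<\lambda_{d-1}/2$.

As $\delta\to0$, the value of $E$ for the walk tends to $E_0+j\psi(1)-m\rho$. For one-step training at width $d+i$, it tends to $E_0+(j-i)\psi(1)$. This is larger by $m\rho-i\psi(1)>0$. At widths below $d$, every truncation error has $E\ge(x_*/t)^2$, which is also larger. Fix a small $\delta$ and apply Lemma 1. ∎

*Sharpness in Theorem 2.* Take $M=m$ and $k=k_\alpha$. For (a), use $s_i=1/2$, $\alpha_i=3$, and $t=\beta/\{3(\beta+4)\}$. The ratio of the two values of (4) is
$$\frac{1+\beta/(\beta+4)}{1+\beta/4}=1-\Big(\frac\beta{\beta+4}\Big)^2.$$
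For (b), use $\alpha_i=1/\gamma$ and $s_i=1/(t/\gamma+2)$. Walking changes (4) by $m\psi(t/\gamma)<0$. ∎

## C THE WEAK-CONTRAST RANKING EXAMPLE

### C.1 Two ranking estimates

Let primes denote an independent pair. The standard pairwise identity (Clémençon et al., 2008) is
$$\mathrm{AUC}(s)=\frac12+\frac{\mathbb E[(B_\eta-B_\eta')\operatorname{sgn}(s-s')]}{4v(1-v)}.\tag{5}$$
Suppose $s$ has density at most $M$. For another score $\tilde s$, put $\delta=|\tilde s-s|$. The usual margin argument gives
$$|\mathrm{AUC}(\tilde s)-\mathrm{AUC}(s)|\le C_vM\,\mathbb E\big[\delta\,(\delta+\|s-B_\eta\|_\infty)\big].\tag{6}$$
Indeed, by symmetry we may restrict to $\delta\ge\delta'$. A sign can then change only if $|s-s'|\le2\delta$. Given the first pair, this event has probability at most $4M\delta$. On it, $|B_\eta-B_\eta'|\le2\delta+2\|s-B_\eta\|_\infty$.

We also use Lemma 1 of Anonymous (2027), in the following form. Suppose that $B_0$ has a density $\pi\in L^2$ under $\zeta^2$, that $f$ is bounded, and that the law of $(k,f)$ given $B_0=z$ is weakly continuous at almost every $z$. Then
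$$\eta^{-2}\mathcal A\big(B_0(1+\eta f)\big)\to\frac1{2v(1-v)}\int\pi(z)^2z^2\operatorname{Var}(k-f\mid B_0=z)\,dz.\tag{7}$$

### C.2 Proof of Theorem 3

**The model.** Let $\mu$ be uniform on points $(j,\xi,x)\in\{1,2\}\times\{\pm1\}\times[-1,1]$. Label the four classes $(j,\xi)$ by $n\in\{0,1,3,7\}$. In (2), take $\log a=(x+5n)/100-C$, with $C$ large enough that $a^2\le p$. Distinct unordered pairs of labels have distinct sums. Thus knowing $B_0$ is the same as knowing $x+y$ and the unordered pair of classes.

Define
$$G=1_{\{j=j'\}}\,\xi\xi'\,g_j(x+y),\qquad g_1(s)=\cosh(\epsilon s),\qquad g_2(s)=\frac1{4(3+s)}.$$
Then $G=\Gamma(B_0)$ for a Lipschitz function $\Gamma$ with compact support in $(0,1)$. Let $G_2$ be the part of $G$ with $j=j'=2$. Put $u=1_{\{j=1\}}\xi\cosh(\epsilon x)$ and $\tilde u=1_{\{j=1\}}\xi\sinh(\epsilon x)$. The residual is
$$k=G+(t^{-1}-1)\,u\otimes u=t^{-1}u\otimes u+\tilde u\otimes\tilde u+G_2 .$$
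It is centered by the factor $\xi'$, and its three summands have orthogonal ranges.

The identity $(3+x+y)^{-1}=\int_0^\infty e^{-s(3+x+y)}ds$ shows that $G_2$ is positive semidefinite. It has infinite rank, because the functions $x\mapsto(3+x+y)^{-1}$ have distinct poles. Its norm is at most $1/8$, while $\|u\|^2/t>1/2$. Choose $\epsilon>0$ so that $\|\tilde u\|^2$ is not an eigenvalue of $G_2$ and lies below its first $D^*$ eigenvalues. Then $\lambda_2<\lambda_1/2$.

The kernel $k$ and all its truncations are real analytic on each of the sixteen squares. For any one such kernel $f$, the $x$-derivative of $B_0(1+\eta f)$ is bounded below by a positive constant for small $\eta$. Its density is therefore bounded uniformly in small $\eta$. The level sets of $B_0$ are unions of continuously moving segments. So (6) and (7) apply. Increasing maps preserve AUC, so (6) with $s=B_\eta$ and Pinsker's inequality give
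$$\mathcal A(q)\le C'\,\mathcal C(q)\quad\text{for every prediction }q.\tag{8}$$

**The walk.** At width two, $f=t^{-1}u\otimes u$ and $k-\omega_1f=G$. Lemma 1 gives
$$q_{2,\omega}=B_\eta-\eta B_0\Gamma(B_0)+o(\eta)\quad\text{in }L^2.$$
For small $\eta$, the map $g(q)=q\{1+\eta\Gamma(q)\}$ is strictly increasing, and $\|g(q_{2,\omega})-B_\eta\|=o(\eta)$. Hence $\mathcal C(q_{2,\omega})=o(\eta^2)$, and (8) completes (a).

**One step.** By Lemma 1 and (6), every subsequential limit of $\eta^{-2}\mathcal A(q_{D,1})$ is the right side of (7) for a truncation $f$ of order $D-1$. That integral is a sum of nonnegative contributions from the unordered pairs of classes.

Neither $\cosh(\epsilon x)\cosh(\epsilon y)$ nor $\sinh(\epsilon x)\sinh(\epsilon y)$ is a function of $x+y$. The first fact makes the limit positive at $D=1$. For $2\le D\le D^*$, the error on $\{j=j'=1\}$ is $\tilde u\otimes\tilde u$, whose contribution is positive and independent of $D$. At $D=2$, all other contributions vanish. This proves (c).

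Now take any $D\ge3$. On $\{j=j'=2\}$ we have $f=\xi\xi'f_2$, where $f_2$ is a nonzero spectral truncation of $g_2(x+y)$. Put $r_2=g_2(x+y)-f_2$. Both $f_2$ and $r_2$ are nonzero, analytic, and positive semidefinite, and $\iint f_2r_2\,dx\,dy=0$.

If the limit were zero, both kernels would depend only on $x+y$. Each would then equal its diagonal value at the midpoint $(x+y)/2$, and so be nonnegative. Orthogonality would force $f_2r_2\equiv0$, which is impossible for nonzero analytic functions. Every subsequential limit is therefore positive, and (8) completes (b). ∎

## D THE STRONG-CONTRAST SEPARATION

We work on a group $\{\pm1\}^N$ with uniform measure. A function $\phi$ defines the kernel $\phi(xx')$, whose eigenfunctions are the characters and whose eigenvalues are the Fourier coefficients $\hat\phi$. The norm $\|\phi\|_A=\sum|\hat\phi|$ is submultiplicative and dominates $\|\phi\|_\infty$. We write $\|\cdot\|_*$ for the nuclear norm.

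Put $M=\lceil2^{n/100}\rceil$ and $\delta=M^{-20}$. Implied constants may depend on $b,L,\epsilon,\omega$, but not on $n$ or the width.

### D.1 The minimizer at every width

**Lemma 3 (Fourier minimizers).** *Let $R=1+r$, where $r$ is a centered function on the group with $|r|\le1$. Let $\mathcal S$ be a set of $O(M)$ characters on which $\hat r$ is positive and $\Theta(\delta)$, with pairwise differences $\Omega(\delta M^{-3})$. Suppose $|\hat r|\le\delta^2$ elsewhere. For $1\le D\le|\mathcal S|+1$, let $V_D$ be spanned by $1$ and the $D-1$ characters with largest $\hat r$.*

*For large $n$, the bounded rank-$D$ problem has a unique minimizer. It is the minimizer $F$ of $\mathcal L$ over $V_D$, and $\|F-c_0\|_A=O(M\delta)$.*

*Proof.* **The candidate.** The gradient at $c_0$ is $-c_br$, and its projection onto $V_D$ has norm $O(\sqrt M\delta)$. On a ball of radius $O(\sqrt M\delta)$ about $c_0$ in $V_D$, we have $\|F-c_0\|_A=O(M\delta)$. The cap holds there, so the loss is $\kappa$-strongly convex. With a large enough constant in the radius, the minimum on the ball is interior. By strict convexity it is the unique minimum on $V_D$.

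Write $F=c_0+\Phi$. Its gradient is
$$G=-c_br+(1+b+r)\{\sigma(F)-\sigma(c_0)\}.$$
Expand $\sigma$ in the norm $\|\cdot\|_A$ and use $\|\widehat{r\phi}\|_\infty\le\|\hat r\|_\infty\|\phi\|_A$. This gives, uniformly over characters,
$$\hat G=c_b(\hat\Phi-\hat r)+O(M^2\delta^2).$$
On the characters in $V_D$ we have $\hat G=0$, and on the others $\hat\Phi=0$. Hence $F$ has rank $D$ and least nonzero singular value $s=\Omega(\delta)$.

Let $\Pi$ project onto the span of $1$ and $\mathcal S$. Put $G_1=\Pi G\Pi$, $G_2=G-G_1$, and $\vartheta=M^{-4}$. The assumed spacing gives
$$\|G_1\|_{\rm op}/s\le c_b(1-\vartheta),\qquad\|G_2\|_{\rm op}/s=O(M^2\delta).$$

**The linear term.** Let $H$ be feasible with $\mathcal L(H)\le\mathcal L(F)$. Put $\Delta=H-F$ and $Y=\Pi\Delta\Pi$.

We use the argument of Anonymous (2027, Lemma 2). If a nonzero kernel $G'$ has row and column spaces orthogonal to those of $F$, then $F$ is a best rank-$D$ approximation to $F-sG'/\|G'\|_{\rm op}$. Expanding the square shows that
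$$\langle G',H'-F\rangle\ge-\frac{\|G'\|_{\rm op}}{2s}\|H'-F\|^2\quad\text{whenever }\operatorname{rank}H'\le D.$$
Apply this to $(G_1,\Pi H\Pi)$ and to $(G_2,H)$. We obtain
$$\langle G,\Delta\rangle\ge-\tfrac12c_b(1-\vartheta)\|Y\|^2-O(M^2\delta)\|\Delta\|^2.\tag{9}$$

**Two bounds for the remainder.** Let $\mathcal D=\mathcal L(H)-\mathcal L(F)-\langle G,\Delta\rangle$. Strong convexity gives
$$\mathcal D\ge\tfrac12\kappa\|\Delta\|^2.\tag{10}$$
Also $\mathcal D\le\|G\|_{\rm op}\|\Delta\|_*=O(\sqrt M\delta)\|\Delta\|$, so $\|\Delta\|=O(\sqrt M\delta)$. Write $Y=\sum Y_{\chi\chi'}\chi\otimes\chi'$. There are $O(M^2)$ terms, so
$$\|Y\|_\infty\le\sum|Y_{\chi\chi'}|=O(M)\|\Delta\|=O(M^{3/2}\delta).$$

At each pair, the integrand of $\mathcal D$ is convex in $\Delta$. Bound it below by its tangent at $Y$. Between $F$ and $F+Y$, the curvature is $c_b+\sigma'(c_0)r+O(M^{3/2}\delta)$. Therefore
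$$\mathcal D\ge\iint\{c_b+\sigma'(c_0)r\}\,Y(\Delta-Y/2)-O(M^{3/2}\delta)\|\Delta\|^2 .$$
The term with $c_b$ equals $c_b\|Y\|^2/2$. Entrywise multiplication by $\chi\otimes\chi'$ preserves the nuclear norm, and $\Delta-Y/2$ has rank $O(M)$. The term with $r$ is thus at most
$$\|r\|_{\rm op}\,\|\Delta-Y/2\|_*\sum|Y_{\chi\chi'}|=O(M^{3/2}\delta)\|\Delta\|^2$$
in absolute value. We conclude that
$$\mathcal D\ge\tfrac12c_b\|Y\|^2-O(M^2\delta)\|\Delta\|^2.\tag{11}$$

Add (9), $\vartheta$ times (10), and $1-\vartheta$ times (11). This gives
$$0\ge\mathcal L(H)-\mathcal L(F)\ge\{\kappa\vartheta/2-O(M^2\delta)\}\|\Delta\|^2.$$
Since $M^2\delta=o(\vartheta)$, we have $H=F$. ∎

### D.2 Proof of Theorem 4

**The sign pattern.** For $z=(z_0,\dots,z_n)\in\{\pm1\}^{n+1}$, let $|z|$ count the negative entries among $z_1,\dots,z_n$. Define
$$h_0(z)=z_0\operatorname{Re}\{(1-\mathrm i)\,\mathrm i^{|z|}\}\in\{\pm1\}.$$
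The Fourier coefficients of $\mathrm i^{|z|}$ on $\{\pm1\}^n$ are products of $n$ factors $(1\pm\mathrm i)/2$. Hence $|\hat h_0|\le2^{(1-n)/2}\le\delta^2$ for large $n$.

List the characters that contain $z_0$ by increasing degree, and call the first $M$ of them $\chi_1,\dots,\chi_M$. Let $h$ be $h_0$ with these $M$ components removed. Then $\|h-h_0\|_\infty=o(1)$. The function $h$ is orthogonal to each $\chi_i$. Since it is odd in $z_0$, it is also orthogonal to $1$ and to each $\chi_i\chi_j$.

**A low-rank function with the same sign.** Call $z$ typical if $\big||z|-n/2\big|\le\frac12\sqrt{n/\epsilon}$. By Chebyshev's inequality, this has probability at least $1-\epsilon$. Interpolate $z_0h_0$ on the typical values of $|z|$ by a polynomial of degree at most $s=\lfloor\sqrt{n/\epsilon}\rfloor$. Lagrange's formula bounds this polynomial by $(s+1)n^s$ on $\{0,\dots,n\}$. Multiplying it by $z_0$ gives
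$$g=\sum_{i\le M_0}g_i\chi_i,\qquad M_0=\sum_{j\le s}\binom nj\le(n+1)^s,\qquad|g_i|\le(s+1)n^s.$$
Replace each coefficient smaller than $1/(nM_0)$ in magnitude by $1/(nM_0)$. Then $|g-h_0|\le2/n$ on typical points. For $M_0<i\le M$, put $g_i=1$, without adding these terms to $g$. The quantities $M_0$, $|g_i|$, and $1/|g_i|$ are all at most $M^{o(1)}$.

**The graphon.** Let $W=\{\pm1\}^l$, where $l=l(\epsilon)$ satisfies $2^{1-l}\le\epsilon$. Let $\iota$ equal $2^l$ at the identity of $W$ and zero elsewhere, so that $\hat\iota\equiv1$. Fix a function $a:W\to[1,2]$ with distinct Fourier coefficients; a generic choice works. On points $(z,y,y')$ with $y,y'\in W$, define
$$k=(1-\epsilon)h(z)+\sum_{i\le M}\chi_i(z)\,m_i(y,y'),$$
$$m_i=\delta\Big\{\Big(2-\frac iM\Big)\iota\otimes\iota+\frac1{10M}\,a\otimes\iota+\frac{g_i}{10M^2}\,\iota\otimes a\Big\}.$$
This function is centered and equals $(1-\epsilon)h_0+o(1)$ uniformly. Thus $B=(1+k)/2$ is a valid model, and $R$ is bounded away from zero.

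Let $\mathcal S$ consist of the characters $\chi_i(z)\phi(y)\phi'(y')$. Their coefficients are
$$\delta\Big\{2-\frac iM+\frac{\hat a(\phi)}{10M}+\frac{g_i\,\hat a(\phi')}{10M^2}\Big\}.$$
For large $n$ they are ordered first by $i$, and any two differ by at least $\delta M^{-3}$. A lag law replaces each coefficient $x$ by $\sum_\ell\omega_\ell x^\ell=\omega_1x+O(x^2)$, which is no larger in magnitude. Lemma 3 therefore applies to one step and to $\omega$, with the same spaces $V_D$.

Call $(y,y')$ a *bulk point* if neither coordinate is the identity. Bulk points have measure at least $1-\epsilon$. At such a point, the convolution powers satisfy
$$m_i=0,\qquad m_i*m_i=\frac{\delta^2a(y)a(y')}{50M^3}\,g_i,\qquad m_i^{*\ell}=O(\delta^3)\quad(\ell\ge3).\tag{12}$$

**One step.** Let $D\le M$. For some $j$, the space $V_D$ is spanned by the constants, all functions $\chi_i(z)\phi(y,y')$ with $i<j$, and some such functions with $i=j$. Minimize the loss over the subspace in which the coefficient of each $\chi_i$, $i<j$, vanishes at all bulk points. The minimum exists because $R>0$.

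At a bulk point, this minimizer is a combination of $1$ and $\chi_j$, and $R=1+(1-\epsilon)h$. Its gradient there is a combination of $1,\chi_j,h,h\chi_j$. Each of these is orthogonal to $\chi_i$ for $i<j$. The restricted minimizer is therefore stationary on all of $V_D$, and Lemma 3 identifies it with $F_{D,1}$.

On the bulk, the prediction depends only on $(y,y',\chi_j(z))$. Given these variables, $k$ has mean zero. Comparisons between two bulk pairs thus contribute zero to (5). The other comparisons have probability at most $2\epsilon$, so $|\mathrm{AUC}(q_{D,1})-1/2|\le2\epsilon$.

**The walk.** Take $d=1+4^lM_0$. By Lemma 3, $F_{d,\omega}=\alpha+\Phi_{y,y'}(z)$, with a common intercept $\alpha=c_0+o(1)$. In the optimization over $V_d$, each $\Phi_{y,y'}$ ranges freely over the span of $\chi_1,\dots,\chi_{M_0}$.

Fix a bulk point, write $\Phi=\Phi_{y,y'}$, and take Fourier coefficients in $z$ alone. We have $\|\Phi\|_A=O(M\delta)$. By (12), all coefficients of $r=R-1$ are $O(\delta^2)$, and
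$$\hat r(\chi_i)=\nu\{g_i+O(M^3\delta)\},\qquad\nu=\frac{\omega_2\delta^2a(y)a(y')}{50M^3}>0.$$
The gradient is orthogonal to $\chi_i$ for $i\le M_0$. Expanding $\sigma$ about $\alpha$ gives
$$(1+b)\sigma'(\alpha)\,\hat\Phi(\chi_i)=\{1-\sigma(\alpha)\}\,\hat r(\chi_i)+O(M\delta\|\Phi\|_A).$$
Sum the absolute values over $i\le M_0$. Since $M_0M\delta\to0$, this gives $\|\Phi\|_A\le\nu M^{o(1)}$. Substituting back gives
$$\Phi=\frac{\nu}{(1+b)\sigma(\alpha)}\,\{g+o(1)\}\quad\text{uniformly.}$$

Hence $F_{d,\omega}-\alpha$ has the sign of $h_0$ outside a set of measure at most $2\epsilon$. Clipping is inactive, because $F_{d,\omega}=c_0+o(1)$ uniformly. A positive pair has density $1+k\le2$, and this density is $\epsilon+o(1)$ where $h_0=-1$. Its score therefore exceeds $\alpha$ with probability at least $1-5\epsilon-o(1)$. The same bound holds for a negative pair scoring below $\alpha$. So $\mathrm{AUC}(q_{d,\omega})\ge1-11\epsilon$ for large $n$. Replacing $\epsilon$ by $\epsilon/11$ completes the proof. ∎

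### D.3 Proof of Proposition 1

Here implied constants depend only on $b$ and $L$. Let $s^+$ and $s^-$ be the given score on a positive and a negative pair. Choose $\tau$ with $\Pr(s^+<\tau)\le\sqrt\epsilon\le\Pr(s^+\le\tau)$. The AUC bound gives $\Pr(s^-\ge\tau)\le2\sqrt\epsilon$. Hence $S=\{s\ge\tau\}$ satisfies $\|B_\eta-1_S\|_1\le2\sqrt\epsilon$.

The rows of $S$ are preimages of halfspaces in $\mathbb R^d$, so they form a class of VC dimension at most $d+1$. Such a class has an $L^1$ net of radius $\sqrt\epsilon$ with at most $e(d+2)(2e/\sqrt\epsilon)^{d+1}$ members (Haussler, 1995). Rounding each row gives a set $S'$ with at most $D$ distinct rows and $\|B_\eta-1_{S'}\|_1\le3\sqrt\epsilon$.

Replacing $R=2B_\eta$ by $2\cdot1_{S'}$ changes the loss of every bounded score by $O(\sqrt\epsilon)$. The bounded entrywise minimizer $F'$ of the new loss equals $\min\{L,\log(2/b)\}>c_0$ on $S'$ and $-L<c_0$ elsewhere. It has rank at most $D$. Optimality of $F_{D,1}$ and strong convexity give $\|F_{D,1}-F'\|^2=O(\sqrt\epsilon)$.

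Thus $\{q_{D,1}>1/2\}$ differs from $S'$ on a set of measure $O(\sqrt\epsilon)$. The threshold $1/2$ misclassifies an $O(\sqrt\epsilon)$ fraction of each class, which proves the claim. ∎
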